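\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Np}{\mathcal{N}_{patch}}
\newcommand{\Pu}{\mathcal{P}_u}
\newcommand{\Pc}{\mathcal{P}_\chi}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{An All-Floating IETI preconditioner for compressible elasticity\\ that is robust in the knots, the degree and the material jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The All-Floating IETI method of Bosy, Montardini, Sangalli and Tani solves multi-patch isogeometric elasticity problems through a preconditioned saddle point system. Its condition number is known to be at most $C(1+\log(H/h))^2$, where $C$ may depend on the spline degree $p$. We replace the multiplier block of the preconditioner and obtain a constant bound. For shape-regular patches and compressible, patch-wise constant materials, the bound holds in every dimension $d\ge2$. It is independent of the degrees, the knot vectors, the number and size of the patches, and the jumps of the material between patches. Suppose that the interfaces match, that the Dirichlet boundary consists of whole faces, that boundedly many patches meet at a vertex, and that the knots are at most algebraically graded. Then an application of the new block costs $O(n^d)$ operations per patch, with $n$ basis functions per direction, plus one coarse solve for the rigid body motions. Other configurations are covered by enlarging the coarse problem. We also show that the replacement is necessary: in three dimensions, the constant $C$ for the original preconditioner is not bounded by any polynomial in $p$.
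\vskip 1mm
\noindent\textbf{Keywords:} Isogeometric Analysis, domain decomposition, All-Floating IETI, linear elasticity, robust preconditioners, Fast Diagonalization.
\end{abstract}

\section{Introduction}

Isogeometric Analysis \cite{HCB} discretizes partial differential equations with the splines that parametrize the domain. Realistic domains consist of many tensor product patches. It is natural to use these patches as the subdomains of a FETI method \cite{FR}, and this leads to the IETI methods of \cite{KPJT}.

This work builds on the All-Floating IETI (AF-IETI) method for compressible elasticity of Bosy, Montardini, Sangalli and Tani \cite{BMST}. As in \cite{OS,DHK}, Lagrange multipliers enforce the Dirichlet conditions as well as continuity. Every local space therefore keeps its tensor structure, and the Fast Diagonalization (FD) method \cite{LRT,SaTa} can serve as an inexact local solver in the saddle point framework of \cite{KW00}. For quasi-uniform meshes and a homogeneous material, \cite[Theorem 1]{BMST} states that the preconditioned system satisfies
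\begin{equation}\label{eq:old}
\kappa(\mathcal B^{-1}\mathcal A)\le C\left(1+\log\frac Hh\right)^2 .
\end{equation}
Here $H$ is the patch size, $h$ is the mesh size, and the dependence of $C$ on $p$ is left open.

We keep the linear system, the block form of the preconditioner and the FD solver for the displacements. In place of the Dirichlet preconditioner for the multipliers, we construct a new block. Our main result, Theorem~\ref{thm:main}, is that
\[
\kappa(\mathcal B^{-1}\mathcal A)\le C(\gamma,d),
\]
where $\gamma$ bounds the distortion and the Korn constant of each single patch and the ratio of the two Lam\'e coefficients on it. Degrees, knots and knot multiplicities are arbitrary, and the shear modulus may jump between patches in any pattern.

When the interfaces match and the Dirichlet boundary consists of whole faces, the coarse problem contains only the rigid body motions. If, in addition, the vertex valence is bounded and the knots are at most algebraically graded, then the local work in the new block is $O(n^d)$ per patch, whereas one FD solve takes $O(n^{d+1})$. Non-matching interfaces and partially clamped faces leave the bound unchanged, but they add their unknowns to the coarse problem. For nested quasi-uniform meshes we avoid this enlargement, with a bound that is independent of the mesh ratios but depends on $p$ and on the number of levels. Finally, Theorem~\ref{thm:lower} shows that the original preconditioner admits neither an $h$-independent bound nor a bound polynomial in $p$.

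The closest results since \cite{BMST} concern dual-primal methods. Schneckenleitner and Takacs proved the bound $Cp(1+\log p+\log(H/h))^2$ for the planar Poisson problem \cite{ST20} and carried it over to inexact local solvers \cite{ST21}. This planar theory has been extended to discontinuous Galerkin coupling with FD solvers \cite{MSSTT}, to nested interfaces \cite{TT}, and to elasticity \cite{SoTa}, where it involves only the Korn constants of the patches. All these bounds grow with $H/h$ and with $p$. We are not aware of a published bound for an IETI method that is uniform in these two parameters.

Several of our ingredients come from elsewhere. Overlapping problems around vertices were used to remove logarithms by Smith \cite{Smith} and to obtain robustness in the degree by Pavarino \cite{Pav}. See \cite{LZ} for recent coefficient-robust Schwarz methods for $hp$ elements on tetrahedra. FD solvers for vertex problems are given in \cite{HSF} for structured arrangements of cells and in \cite{BF} for general ones; in three dimensions the latter needs $O(p^6)$ operations for the factorization and $O(p^4)$ for a solve. Weighting the coarse projection with the preconditioner is taken from \cite{KW01}. Lemma~\ref{lem:T} follows the pattern of the fictitious space lemma \cite{Nep}, and tensorized Ritz projectors were used to preserve continuity between patches in \cite{Tak}.

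Our construction rests on two univariate facts. The first (Lemma~\ref{lem:band}) is that, once the FD eigenvalues are rounded to powers of four, all but logarithmically many eigenfunctions can be chosen to vanish at an endpoint. This is reminiscent of the compression of Neumann-to-Dirichlet maps in \cite{IDK}. The second (Lemma~\ref{lem:cut}) is that splines can be cut off stably in both $L^2$ and $H^1$, with absolute constants.

Sections~\ref{sec:prel} and~\ref{sec:model} fix the spaces and the model problem. Section~\ref{sec:af} recalls AF-IETI and gives an abstract bound. The preconditioner is built and analyzed in Section~\ref{sec:local}. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{B-splines}

A \emph{spline space} $\Sp$ is the span of the B-splines of some degree $p\ge1$ on an open knot vector in $[0,1]$, with interior multiplicities at most $p$; see \cite{dB}. Thus $\Sp\subset H^1(0,1)$. The space $\Sp'=\{u':u\in\Sp\}$ consists of all piecewise polynomials of degree at most $p-1$ that have one order of smoothness less than $\Sp$ at each knot. We write $\|\cdot\|$ for the $L^2$ norm on the unit interval or cube, and $\|u\|_{H^1}^2=\|u\|^2+\|u'\|^2$ on the interval.

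Let $Q'$ be the $L^2$-orthogonal projector onto $\Sp'$. The Ritz projector $\Pi:H^1(0,1)\to\Sp$ is
\[
(\Pi v)(x):=v(0)+\int_0^x Q'v' .
\]
Since $\Sp'$ contains the constants, $\Pi v$ agrees with $v$ at both endpoints. Consequently, the reflection $x\mapsto1-x$ carries $\Pi$ into the Ritz projector of the reflected space.

If all non-empty knot spans have length at least $h_{\min}$, the polynomial inverse inequality \cite{Schwab}, applied on each span, gives
\begin{equation}\label{eq:inv}
\|u'\|\le 2\sqrt3\,p^2h_{\min}^{-1}\|u\|\qquad\forall u\in\Sp .
\end{equation}

\subsection{Multi-patch domains}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\partial\Omega_D\subset\partial\Omega$ have positive measure. The domain is partitioned into non-overlapping Lipschitz patches $\Omega^{(k)}=\mathcal F^{(k)}(\widehat\Omega)$ of diameter $H^{(k)}$, where $k=1,\dots,\Np$ and $\widehat\Omega=(0,1)^d$. Each patch carries a tensor product of spline spaces
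\[
\widehat V^{(k)}:=\Sp^{(k)}_1\otimes\dots\otimes\Sp^{(k)}_d ,
\]
and $\mathcal F^{(k)}\in[\widehat V^{(k)}]^d$ is bi-Lipschitz on the closed cube. Among all the univariate spaces, let $n$ be the largest dimension, $p$ the largest degree and $h_{\min}$ the shortest non-empty knot span. We set
\[
L:=\min\left\{n,\ 1+\left\lfloor\log_4\left(1+12p^4h_{\min}^{-2}\right)\right\rfloor\right\}.
\]
This number will enter the cost of the method, but not its condition number.

We identify a face of a patch with the corresponding face of the cube, and we distinguish three kinds of faces.
\begin{itemize}
\item A face of patch $k$ and a face of patch $j\ne k$ are \emph{glued} if there is an isometry $\iota$ between the parametric faces such that $\mathcal F^{(j)}\circ\iota=\mathcal F^{(k)}$ and $\iota$ carries the tangential spline spaces of one side onto those of the other. Such an $\iota$ permutes and reflects the tangential variables. This is the usual fully matching interface.
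\item A face is \emph{free} if it lies in $\partial\Omega$ and meets $\partial\Omega_D$ in a null set.
\item Every other face is \emph{pinned}.
\end{itemize}
The discretization is \emph{regular} if every pinned face lies in $\partial\Omega_D$, up to a null set. This means that all interfaces match and that the Dirichlet boundary consists of whole faces. Regularity is assumed only where we say so.

\section{Model problem and its discretization}\label{sec:model}

Let $\mathcal V_h$ be the space of all, possibly discontinuous, vector fields $\vect v$ whose pull-backs $\widehat{\vect v}^{(k)}:=\vect v\circ\mathcal F^{(k)}$ belong to $[\widehat V^{(k)}]^d$. We identify $\vect v$ with its vector $\mb v$ of B-spline coefficients. Given Lam\'e coefficients $\mu_k>0$ and $\lambda_k\ge0$, let
\[
a(\vect u,\vect v):=\sum_{k}\int_{\Omega^{(k)}}2\mu_k\,\varepsilon(\vect u):\varepsilon(\vect v)+\lambda_k(\nabla\cdot\vect u)(\nabla\cdot\vect v),
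\]
where $\varepsilon$ is the symmetric gradient. The discrete elasticity problem is the Galerkin problem for $a$ on $\mathcal V_h\cap[H^1_D(\Omega)]^d$, where $H^1_D(\Omega)$ consists of the $H^1$ functions that vanish on $\partial\Omega_D$.

\begin{ass}\label{ass}
There is $\gamma\ge1$ such that, for every $k$, the Jacobian and the Lam\'e coefficients satisfy
\[
\|J_{\mathcal F^{(k)}}\|_2\le\gamma H^{(k)},\qquad \|J_{\mathcal F^{(k)}}^{-1}\|_2\le\gamma/H^{(k)}\quad\text{a.e.},\qquad\lambda_k\le\gamma\mu_k ,
\]
and Korn's inequality holds in the form
\[
\min_{\vect r\ \mathrm{rigid}}\left(|\vect v-\vect r|^2_{H^1(\Omega^{(k)})}+(H^{(k)})^{-2}\|\vect v-\vect r\|^2_{L^2(\Omega^{(k)})}\right)\le\gamma\|\varepsilon(\vect v)\|^2_{L^2(\Omega^{(k)})}\qquad\forall\vect v\in[H^1(\Omega^{(k)})]^d .
\]
\end{ass}

The estimates of \cite{BMST} depend on the same quantities. The assumption does not involve the meshes, and it does not compare different patches.

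Let $\mb A$ be the matrix of $a$ on $\mathcal V_h$. Its kernel consists of the patch-wise rigid body motions, which belong to $\mathcal V_h$ because $\mathcal F^{(k)}\in[\widehat V^{(k)}]^d$. For functions $z$ on $\widehat\Omega$ and for $\mb v\in\mathcal V_h$ we put
\[
\|z\|_1^2:=\sum_{l=1}^d\left(\|\partial_lz\|^2+\|z\|^2\right),\qquad
\|\mb v\|_\rho^2:=\sum_k\rho_k\|\widehat{\vect v}^{(k)}\|_1^2,\qquad\rho_k:=\mu_k(H^{(k)})^{d-2}.
\]
The integrand of $a(\vect v,\vect v)$ lies between $2\mu_k|\varepsilon(\vect v)|^2$ and $(2+d\gamma)\mu_k|\nabla\vect v|^2$, and it does not change when a rigid body motion is subtracted. Assumption~\ref{ass} and a change of variables therefore give $k_0,k_1>0$, depending only on $\gamma$ and $d$, such that
\begin{equation}\label{eq:korn}
k_0\min_{\mb r\in\ker\mb A}\|\mb v-\mb r\|_\rho^2\le\mb v^T\mb A\mb v\le k_1\min_{\mb r\in\ker\mb A}\|\mb v-\mb r\|_\rho^2\qquad\forall\mb v\in\mathcal V_h .
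\end{equation}

\section{All-Floating IETI method}\label{sec:af}

We recall the formulation of \cite[Section 4]{BMST}. Let $\mb B$ be any matrix of full row rank with $\ker\mb B=\mathcal V_h\cap[H^1_D(\Omega)]^d$. Let the columns of the block-diagonal matrix $\mb R$ be a basis of $\ker\mb A$, and set $\mb G:=\mb B\mb R$. Since $\partial\Omega_D$ has positive measure, $\ker\mb A\cap\ker\mb B=\{\mb 0\}$. Let $\Pu$ and $\Pc$ be the Euclidean orthogonal projectors onto $\range\mb A$ and $\ker\mb G^T$. Since $\ker\Pc=\range\mb G$, we have
\begin{equation}\label{eq:ker}
\ker(\Pc\mb B)=\ker\mb B+\ker\mb A .
\end{equation}
Given the load vector $\mb f$, choose $\vect\lambda_0$ with $\mb G^T\vect\lambda_0=\mb R^T\mb f$. One then solves
\begin{equation}\label{eq:sys}
\mathcal A\begin{bmatrix}\mb w\\ \vect\chi\end{bmatrix}:=
\begin{bmatrix}\mb A&(\Pc\mb B)^T\\ \Pc\mb B&\mb 0\end{bmatrix}
\begin{bmatrix}\mb w\\ \vect\chi\end{bmatrix}=
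\begin{bmatrix}\mb f-\mb B^T\vect\lambda_0\\ \mb 0\end{bmatrix}
\qquad\text{in }\range\mb A\times\ker\mb G^T .
\end{equation}
The Galerkin solution is $\mb w-\mb R(\mb G^T\mb G)^{-1}\mb G^T\mb B\mb w$. AF-IETI applies MINRES to \eqref{eq:sys} with a preconditioner of the form
\begin{equation}\label{eq:prec}
\mathcal B^{-1}:=\begin{bmatrix}\Pu\mb P_A^{-1}\Pu&\\ &\Pc\mb P_S\Pc\end{bmatrix}.
\end{equation}
By $\kappa(\mathcal B^{-1}\mathcal A)$ we mean the ratio of the largest to the smallest modulus of an eigenvalue on $\range\mb A\times\ker\mb G^T$.

In \cite{BMST}, $\mb P_S$ is required to be equivalent to the Dirichlet preconditioner. We compare it instead with the norm
\[
\beta(\mb g):=\min\{\|\mb v\|_\rho:\ \Pc\mb B\mb v=\mb g\},\qquad\mb g\in\ker\mb G^T .
\]
The next statement is standard saddle point theory, adapted to the projectors in \eqref{eq:prec}. The difficulty lies in satisfying \eqref{eq:hS} at low cost.

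\begin{theorem}\label{thm:abs}
Let Assumption~\ref{ass} hold. Let $\mb P_A$ and $\mb P_S$ be symmetric, and suppose that for some positive $a_0,a_1,s_0,s_1$
\begin{align}
a_0\|\mb v\|_\rho^2&\le\mb v^T\mb P_A\mb v\le a_1\|\mb v\|_\rho^2&&\forall\mb v\in\mathcal V_h,\label{eq:hA}\\
s_0\beta(\mb g)^2&\le\mb g^T\mb P_S\mb g\le s_1\beta(\mb g)^2&&\forall\mb g\in\ker\mb G^T.\label{eq:hS}
\end{align}
Set $\omega_0=k_0/a_1$, $\omega_1=k_1/a_0$, $\theta_0=s_0/a_1$ and $\theta_1=s_1/a_0$. Then
\[
\kappa(\mathcal B^{-1}\mathcal A)\le\frac{\omega_1+\sqrt{\omega_1^2+4\theta_1}}{\min\left\{2\omega_0,\ \sqrt{\omega_1^2+4\theta_0}-\omega_1\right\}} .
\]
\end{theorem}

\begin{proof}
Let $N_A$ and $N_S$ be the diagonal blocks of \eqref{eq:prec}, regarded as positive definite operators on $\range\mb A$ and $\ker\mb G^T$. We first show that
\begin{equation}\label{eq:quot}
\mb w^TN_A^{-1}\mb w=\min_{\mb r\in\ker\mb A}(\mb w-\mb r)^T\mb P_A(\mb w-\mb r)\qquad\forall\mb w\in\range\mb A .
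\end{equation}
If $\mb v=\mb w-\mb r$ attains the minimum, then $\mb P_A\mb v$ is orthogonal to $\ker\mb A$. Hence $N_A\mb P_A\mb v=\Pu\mb v=\mb w$, and $\mb w^TN_A^{-1}\mb w=\mb w^T\mb P_A\mb v=\mb v^T\mb P_A\mb v$, as claimed.

The operator $\mathcal B^{-1}\mathcal A$ is similar to
\begin{equation}\label{eq:sym}
\begin{bmatrix}\widetilde A&\widetilde B^T\\ \widetilde B&0\end{bmatrix},\qquad
\widetilde A:=N_A^{1/2}\mb AN_A^{1/2},\qquad\widetilde B:=N_S^{1/2}\Pc\mb BN_A^{1/2}.
\end{equation}
By \eqref{eq:korn}, \eqref{eq:hA} and \eqref{eq:quot}, the spectrum of $\widetilde A$ lies in $[\omega_0,\omega_1]$. The operator $\widetilde B$ is onto, because $\mb B$ is onto and $\Pc\mb B$ vanishes on $\ker\mb A$. For $\mb y=N_S^{1/2}\mb g$, identity \eqref{eq:quot} gives
\[
\mb y^T(\widetilde B\widetilde B^T)^{-1}\mb y=\min\{\mb x^T\mb x:\widetilde B\mb x=\mb y\}=\min\{\mb v^T\mb P_A\mb v:\Pc\mb B\mb v=\mb g\}.
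\]
This number lies between $a_0\beta(\mb g)^2$ and $a_1\beta(\mb g)^2$, while $\mb y^T\mb y=\mb g^T\mb P_S\mb g$. By \eqref{eq:hS}, the spectrum of $\widetilde B\widetilde B^T$ lies in $[\theta_0,\theta_1]$. Under these two spectral inclusions, \cite[Lemma 2.1]{RW} states that the eigenvalues of \eqref{eq:sym} lie in
\[
\left[\tfrac12\left(\omega_0-\sqrt{\omega_0^2+4\theta_1}\right),\ \tfrac12\left(\omega_1-\sqrt{\omega_1^2+4\theta_0}\right)\right]\cup
\left[\omega_0,\ \tfrac12\left(\omega_1+\sqrt{\omega_1^2+4\theta_1}\right)\right].
\]
The bound follows.
\end{proof}

\section{Solving the local problems}\label{sec:local}

\subsection{The displacement block}

We use the inexact solver of \cite[Section 5.2]{BMST}, with its mass term multiplied by $\mu_k$. Thus $\mb P_A$ is block-diagonal, and the block for patch $k$ and displacement component $l$ is the matrix of the quadratic form
\begin{equation}\label{eq:PA}
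(H^{(k)})^{d-2}\left(\mu_k\|\nabla z\|^2+(\mu_k+\lambda_k)\|\partial_lz\|^2+\mu_k\|z\|^2\right),\qquad z\in\widehat V^{(k)} .
\end{equation}
The FD method applies its inverse in $O(n^{d+1})$ operations. Comparing \eqref{eq:PA} with $\rho_k\|z\|_1^2$ term by term gives \eqref{eq:hA} with $a_0=1/d$ and $a_1=2+\gamma$.

\subsection{The multiplier block}\label{sec:PS}

We start from a modification of the FD eigenbasis.

\begin{lemma}\label{lem:band}
Let $\mathcal D$ be a subspace of one of the spaces $\Sp_l^{(k)}$ or of its reflection. Then $\mathcal D$ has an $L^2$-orthonormal basis $\{\psi_i\}$, with weights $\sigma_i\ge1$, such that $\psi_i(0)\ne0$ for at most $L$ indices and
\begin{equation}\label{eq:band}
\sum_i\sigma_iu_i^2\le\Big\|\sum_iu_i\psi_i\Big\|_{H^1}^2\le4\sum_i\sigma_iu_i^2\qquad\text{for all real }u_i .
\end{equation}
\end{lemma}

\begin{proof}
Diagonalize the $H^1$ inner product on $\mathcal D$ with respect to the $L^2$ inner product. By \eqref{eq:inv}, the eigenvalues lie in $[1,1+12p^4h_{\min}^{-2}]$. For $b=0,1,\dots$, let $\mathcal D_b$ be the span of the eigenfunctions with eigenvalue in $[4^b,4^{b+1})$. At most $L$ of these spaces are non-trivial. They are mutually orthogonal in both inner products, and
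\[
4^b\|u\|^2\le\|u\|_{H^1}^2\le4^{b+1}\|u\|^2\qquad\forall u\in\mathcal D_b .
\]
The functions that vanish at $0$ form a subspace of $\mathcal D_b$ of codimension at most one. Take an $L^2$-orthonormal basis of this subspace, complete it to one of $\mathcal D_b$, and give all its members the weight $4^b$. The union of these bases has the required properties.
\end{proof}

We call $\{\psi_i\}$ a \emph{band basis}, and we call the index $i$ \emph{active} if $\psi_i(0)\neq0$. A band basis is obtained from the eigenvectors by one Householder reflection for each $b$. We fix one band basis for each space, so that equal spaces have equal bases.

A \emph{corner} is a pair $(k,c)$ with $c\in\{0,1\}^d$. If $\eta$ is the variable in $\widehat\Omega$, the \emph{corner coordinates} are $y_l=\eta_l$ when $c_l=0$ and $y_l=1-\eta_l$ when $c_l=1$. The faces through the corner are then $\{y_l=0\}$, $l=1,\dots,d$.

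We assign to every corner its own copy of the whole patch space. Let $\mathcal Z$ be the space of families $\mb z=(z_{k,c})$ with $z_{k,c}\in[\widehat V^{(k)}]^d$. We represent each component of $z_{k,c}$ in the product basis $\psi_{i_1}(y_1)\cdots\psi_{i_d}(y_d)$, whose factors are the band bases of the univariate spaces written in corner coordinates. We define three matrices.
\begin{itemize}
\item $\mb E:\mathcal V_h\to\mathcal Z$ makes copies, that is, $(\mb E\mb v)_{k,c}:=\widehat{\vect v}^{(k)}$.
\item $\mb D$ is the diagonal matrix on $\mathcal Z$ with entries $\rho_k(\sigma_{i_1}+\dots+\sigma_{i_d})$.
\item $\mb C$ collects constraints on $\mathcal Z$. For each pinned face and each corner $(k,c)$ of that face, it returns the trace of $z_{k,c}$ on the face. For each glued pair of faces and each pair $(k,c)$, $(j,\iota(c))$ of corresponding corners, it returns $z_{k,c}-z_{j,\iota(c)}\circ\iota$ on the face.
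\end{itemize}
The output of $\mb C$ is expressed in the tangential product basis. In corner coordinates, $\iota$ fixes the origin and is therefore a permutation of the variables. Hence both sides of a glued face use the same tangential basis.

Applying \eqref{eq:band} in direction $l$ and orthonormality in the other directions, and summing over $l$, we obtain
\begin{equation}\label{eq:D}
\mb z^T\mb D\mb z\le\sum_{k,c}\rho_k\|z_{k,c}\|_1^2\le4\,\mb z^T\mb D\mb z .
\end{equation}
With $\dagger$ denoting the Moore--Penrose inverse, let
\[
\mb T:=(\mb C\mb E)^T\left(\mb C\mb D^{-1}\mb C^T\right)^\dagger\mb C\mb E .
\]
The formula for the solution of least $\mb D$-norm of a consistent linear system shows that
\begin{equation}\label{eq:Tmin}
\mb v^T\mb T\mb v=\min_{\mb z\in\ker\mb C}(\mb E\mb v-\mb z)^T\mb D(\mb E\mb v-\mb z).
\end{equation}

It remains to add a coarse problem. Let $\mathcal U_h\subset\mathcal V_h$ consist of the fields that have no jump across glued faces and vanish on pinned faces. Almost every point of an interface lies either on a glued pair or on two pinned faces, and almost every point of $\partial\Omega_D$ lies on a pinned face. Hence $\mathcal U_h\subseteq\ker\mb B$.

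Let $\mb Z$ consist of the columns of $\mb R$ together with a basis of a complement of $\mathcal U_h$ in $\ker\mb B$. The number of added columns is at most the number of unknowns on the pinned faces that are not contained in $\partial\Omega_D$. In particular, $\mb Z=\mb R$ for a regular discretization. With the right inverse $\mb B^\dagger=\mb B^T(\mb B\mb B^T)^{-1}$ of $\mb B$, we define
\begin{equation}\label{eq:PS}
\mb P_S:=(\mb B^\dagger)^T\left(\mb T-\mb T\mb Z(\mb Z^T\mb T\mb Z)^{-1}\mb Z^T\mb T\right)\mb B^\dagger .
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge2$ and let Assumption~\ref{ass} hold. Then $\mb P_S$ in \eqref{eq:PS} is well defined and satisfies \eqref{eq:hS} with
\[
s_0=2^{-2d-3},\qquad s_1=2^d .
\]
With the blocks \eqref{eq:PA} and \eqref{eq:PS}, the preconditioned AF-IETI system satisfies
\[
\kappa(\mathcal B^{-1}\mathcal A)\le C(\gamma,d).
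\]
In particular, the bound does not depend on the degrees, the knot vectors, the number, diameters and arrangement of the patches, the set $\partial\Omega_D$, or the values $\mu_k$.
\end{theorem}

The proof is given in Section~\ref{sec:spec}. We first show that \eqref{eq:PS} is inexpensive.

\subsection{Fast algorithm}

We take the univariate mass and stiffness matrices as given. As usual, a dense symmetric eigendecomposition of order $N$ is counted as $O(N^3)$ operations.

\begin{prop}\label{prop:cost}
Suppose that at most $\nu$ patches have a corner at the same point. Then $\mb T$ can be set up in $O(n^3+n^d+L^{3d-3})$ operations per patch and applied in $O(n^d+L^{2d-2})$ operations per patch. The implied constants depend only on $d$ and $\nu$.
\end{prop}

\begin{proof}
The displacement components are not coupled, so we consider one of them. To apply $\mb C\mb E$, we read the B-spline coefficients on each face and transform them to the band bases. For each corner of the face, this takes $d-1$ univariate transformations of an array with at most $n^{d-1}$ entries, hence $O(n^d)$ operations. The transpose has the same cost. The transformation matrices are computed in $O(n^3)$ operations.

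We now show that $\mb C\mb D^{-1}\mb C^T$ splits into small blocks. A corner $(k,c)$ determines a vertex $x=\mathcal F^{(k)}(c)$ and $d$ distinct edges $e_1,\dots,e_d$, which are the images of its coordinate axes. To the column $(k,c,i_1,\dots,i_d)$ of $\mb C$ we attach the label
\[
\big(x,\ \{(e_l,i_l):\ i_l\text{ is not active}\}\big).
\]
We label a row in the same way, using its $d-1$ tangential indices. The two sides of a glued face give the same label.

Consider a row that belongs to the face $\{y_l=0\}$ of a corner. Its entry in a column of that corner is $\pm\psi_{i_l}(0)$ if the tangential indices agree, and zero otherwise. For a non-zero entry $i_l$ is therefore active, and the row and the column have the same label. Since $\mb D$ is diagonal, $\mb C\mb D^{-1}\mb C^T$ is block-diagonal with one block for each row label.

Take a row label with $t$ pairs, where $0\le t\le d-1$. There are at most $d\nu$ choices of a corner at $x$ and a face through that corner. For each choice, the label fixes $t$ tangential indices and the others must be active. The block thus has order at most $d\nu L^{d-1-t}$. There are $O(n^t)$ such labels per patch. The pseudoinverses of these blocks are computed with $s=3$, and applied with $s=2$, in a number of operations of order
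\[
n^tL^{s(d-1-t)}\le n^{d-1}+L^{s(d-1)} .
\]
Finally, $\mb C$ has $O(n^{d-1}L)$ non-zero entries per patch and at most $d$ in each column. The blocks are therefore assembled in $O(n^d)$ operations.
\end{proof}

For $d=3$, each vertex contributes $O(n^2)$ blocks of bounded order, $O(n)$ blocks of order $O(L)$ and one block of order $O(L^2)$. Since $L\le n$, an application of $\mb T$ never exceeds the $O(n^4)$ cost of an FD solve, whatever the knots. We say that the knots are \emph{at most algebraically graded} if $h_{\min}\ge n^{-s}$ for a fixed $s$. In that case $L=O(\log n)$, because $p<n$. An application then costs $O(n^d)$ per patch in every dimension, and so does the setup if $d\ge3$. The implied constants depend on $s$ but not on $p$.

An application of $\mb P_S$ consists of two products with $\mb T$, one coarse correction and two solves with $\mb B\mb B^T$. For a regular discretization with the usual signed Boolean $\mb B$, the matrix $\mb B\mb B^T$ is block-diagonal with blocks of order at most $\nu$. The coarse matrix $\mb R^T\mb T\mb R$ then has order $\frac12d(d+1)\Np$, like $\mb G^T\mb G$. It couples only patches with a common vertex, and it can be assembled vertex by vertex within the setup cost of Proposition~\ref{prop:cost}.

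\subsection{Spectral estimates}\label{sec:spec}

On a spline space $\Sp$ we define the cut-off operators
\[
X_0u:=\Pi\big((1-x)u\big),\qquad X_1u:=\Pi(xu).
\]
By the properties of $\Pi$, they satisfy
\begin{equation}\label{eq:Xprop}
X_0+X_1=I,\qquad(X_tu)(t)=u(t),\qquad(X_tu)(1-t)=0\qquad(t=0,1),
\end{equation}
and the reflection $x\mapsto1-x$ carries $X_t$ into the operator $X_{1-t}$ of the reflected space.

\begin{lemma}\label{lem:cut}
For every spline space $\Sp$ and all $u_0,u_1\in\Sp$,
\[
\|X_0u_0+X_1u_1\|^2\le4\left(\|u_0\|^2+\|u_1\|^2\right),\qquad
\|X_0u_0+X_1u_1\|_{H^1}^2\le8\left(\|u_0\|_{H^1}^2+\|u_1\|_{H^1}^2\right).
\]
\end{lemma}

\begin{proof}
In this proof $p$ is the degree of $\Sp$. Put $a^2=\|u_0\|^2+\|u_1\|^2$ and $b^2=\|u_0'\|^2+\|u_1'\|^2$. Let $u=u_1-u_0$ and $v=(1-x)u_0+xu_1$, so that $X_0u_0+X_1u_1=\Pi v$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:elem}
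\|u\|\le\sqrt2\,a,\qquad\|v\|\le a,\qquad\|(\Pi v)'\|\le\|v'\|\le b+\sqrt2\,a .
\end{equation}
We have to bound $e:=v-\Pi v$ in $L^2$.

On each knot span, the terms of degree $p$ in $xu'-pu$ cancel. At each knot, this function is at least as smooth as $u'$. Hence $xu'-pu\in\Sp'$. Since
\[
v'=\left(u_0'+xu'-pu\right)+(p+1)u ,
\]
we obtain $e'=(I-Q')v'=(p+1)(I-Q')u$, and so $\|e'\|\le(p+1)\|u\|$.

The factor $p+1$ is recovered on integrating. Let $\ell_j$ be the orthonormal Legendre polynomials on $(0,1)$. Since $\Sp'$ contains all polynomials of degree at most $p-1$, we have $e'=\sum_{j\ge p}\alpha_j\ell_j$. The Legendre equation $-(x(1-x)\ell_j')'=j(j+1)\ell_j$ gives, for $i,j\ge1$,
\[
I_j(x):=\int_0^x\ell_j=-\frac{x(1-x)\ell_j'(x)}{j(j+1)},\qquad\int_0^1\frac{I_iI_j}{x(1-x)}\,dx=\frac{\delta_{ij}}{j(j+1)} .
\]
As $e(0)=0$, we have $e=\sum_{j\ge p}\alpha_jI_j$. Using $x(1-x)\le\frac14$, we conclude that
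\[
\|e\|^2\le\frac14\sum_{j\ge p}\frac{\alpha_j^2}{j(j+1)}\le\frac{\|e'\|^2}{4p(p+1)}\le\frac{p+1}{4p}\|u\|^2\le a^2 .
\]
With \eqref{eq:elem}, this gives $\|\Pi v\|\le2a$ and $\|\Pi v\|_{H^1}^2\le4a^2+(b+\sqrt2a)^2\le8a^2+2b^2$.
\end{proof}

\begin{lemma}\label{lem:T}
For all $\mb v\in\mathcal V_h$,
\[
2^{-2d-3}\min_{\mb u\in\mathcal U_h}\|\mb v-\mb u\|_\rho^2\le\mb v^T\mb T\mb v\le2^d\min_{\mb u\in\mathcal U_h}\|\mb v-\mb u\|_\rho^2 .
\]
\end{lemma}

\begin{proof}
If $\mb u\in\mathcal U_h$, then $\mb E\mb u\in\ker\mb C$. Each patch has $2^d$ corners, so the upper bound follows from \eqref{eq:Tmin} and \eqref{eq:D}.

For the lower bound, define $\mb X:\mathcal Z\to\mathcal V_h$ by prescribing its pull-back on patch $k$:
\[
(\mb X\mb z)^{(k)}:=\sum_{c\in\{0,1\}^d}\left(X_{c_1}\otimes\dots\otimes X_{c_d}\right)z_{k,c}.
\]
Here the $l$-th factor is the cut-off operator of $\Sp_l^{(k)}$, acting in the variable $\eta_l$. By \eqref{eq:Xprop}, $\mb X\mb E$ is the identity.

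We claim that $\mb X$ maps $\ker\mb C$ into $\mathcal U_h$. Let $F=\{\eta_l=t\}$ be a face of patch $k$. By \eqref{eq:Xprop}, only the corners of $F$ contribute to the trace on $F$, and
\begin{equation}\label{eq:trace}
(\mb X\mb z)^{(k)}\big|_F=\sum_{c:\,c_l=t}\Big(\bigotimes_{i\ne l}X_{c_i}\Big)\left(z_{k,c}|_F\right).
\end{equation}
Let $\mb C\mb z=\mb 0$. If $F$ is pinned, every term in \eqref{eq:trace} vanishes. If $F$ is glued to a face of patch $j$, then $z_{k,c}=z_{j,\iota(c)}\circ\iota$ on $F$ for each corner $c$ of $F$. A permutation of the variables only reorders the factors in \eqref{eq:trace}. A reflection of the $i$-th variable replaces $c_i$ by $1-c_i$ and carries $X_{c_i}$ into $X_{1-c_i}$. Hence the sums \eqref{eq:trace} for the two sides agree term by term under $\iota$. This proves the claim.

Next we bound $\mb X$. On each patch and for each component, it is the tensor product of the $d$ maps $(u_0,u_1)\mapsto X_0u_0+X_1u_1$. The quantity $\|\partial_lz\|^2+\|z\|^2$ is the squared Hilbert tensor product norm with $H^1$ in factor $l$ and $L^2$ in the other factors. Operator norms multiply under Hilbert tensor products. Lemma~\ref{lem:cut} and summation over $l$ therefore give
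\begin{equation}\label{eq:Xloc}
\|(\mb X\mb z)^{(k)}\|_1^2\le8\cdot4^{d-1}\sum_c\|z_{k,c}\|_1^2 .
\end{equation}
We multiply by $\rho_k$, sum over $k$ and use \eqref{eq:D}. This yields $\|\mb X\mb z\|_\rho^2\le2^{2d+3}\,\mb z^T\mb D\mb z$ for all $\mb z\in\mathcal Z$.

Finally, let $\mb z$ attain the minimum in \eqref{eq:Tmin}. Then $\mb X\mb z\in\mathcal U_h$ and
\[
\|\mb v-\mb X\mb z\|_\rho^2=\|\mb X(\mb E\mb v-\mb z)\|_\rho^2\le2^{2d+3}\,\mb v^T\mb T\mb v .\qedhere
\]
\end{proof}

Both sides of \eqref{eq:Xloc} involve a single patch. For this reason no relation between the weights $\rho_k$ of neighbouring patches is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:T}, $\mb T$ is positive semidefinite with kernel $\mathcal U_h$. Since $\ker\mb A\cap\ker\mb B=\{\mb 0\}$, the columns of $\mb Z$ are independent, and \eqref{eq:ker} gives
\[
\ker(\Pc\mb B)=\mathcal U_h\oplus\range\mb Z .
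\]
Thus $\mb Z^T\mb T\mb Z$ is positive definite and \eqref{eq:PS} is well defined. For $\mb g\in\ker\mb G^T$ we have $\Pc\mb B\mb B^\dagger\mb g=\mb g$, and hence
\[
\beta(\mb g)^2=\min_{\mb y}\ \min_{\mb u\in\mathcal U_h}\|\mb B^\dagger\mb g-\mb Z\mb y-\mb u\|_\rho^2 .
\]
On the other hand, \eqref{eq:PS} means that
\[
\mb g^T\mb P_S\mb g=\min_{\mb y}\ (\mb B^\dagger\mb g-\mb Z\mb y)^T\mb T(\mb B^\dagger\mb g-\mb Z\mb y).
\]
Applying Lemma~\ref{lem:T} to $\mb B^\dagger\mb g-\mb Z\mb y$ and minimizing over $\mb y$ proves \eqref{eq:hS} with the stated constants. All the constants in Theorem~\ref{thm:abs} now depend only on $\gamma$ and $d$.
\end{proof}

\subsection{Nested meshes}

Theorem~\ref{thm:main} covers the nested interfaces considered in \cite{BMST}, but it places their unknowns in the coarse problem. The following variant keeps $\mb Z=\mb R$, at the price of a constant that depends on $p$.

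\begin{prop}\label{prop:nested}
Let Assumption~\ref{ass} hold. Consider $m$ regular discretizations with the same parametrizations, whose spline spaces form a chain $\Sp^1\subseteq\dots\subseteq\Sp^m$ for each patch and direction. Suppose that in each of these spaces the ratio of the shortest to the longest non-empty knot span is at least $\alpha$. Let each $\Sp_l^{(k)}$ be an arbitrary member of its chain. Then there is a block of the form \eqref{eq:PS}, with $\mb Z=\mb R$, for which
\[
\kappa(\mathcal B^{-1}\mathcal A)\le C(\gamma,d,m,\alpha,p).
\]
The bound is independent of the mesh sizes, of their ratios and of the values $\mu_k$. Proposition~\ref{prop:cost} remains valid, with constants that also depend on $m$. Here $n$, $p$ and $L$ refer to the finest level.
\end{prop}

\begin{proof}
Consider one space of a chain, with longest span $h$ and $L^2$-orthogonal projector $Q$. By \cite{SMS}, the $L^2$ distance of any $w\in H^1(0,1)$ from the maximally smooth splines of any degree on the same breakpoints is at most $(h/\pi)\|w'\|$. For $v\in H^1(0,1)$, let $w$ be a primitive of $e=v-\Pi v$. Then
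\[
\|e\|^2=-(e',w-Q'w)\le\frac h\pi\|v'\|\,\|e\| .
\]
Writing $Qv=\Pi v+Qe$ and using \eqref{eq:inv}, we obtain $\|Qv\|_{H^1}\le\tau\|v\|_{H^1}$ with $\tau:=1+2p^2/\alpha$.

Let $\mathcal D^j$ be the $L^2$-orthogonal complement of $\Sp^{j-1}$ in $\Sp^j$, with $\Sp^0=\{0\}$. The components $u^j\in\mathcal D^j$ of $u\in\Sp^m$ are differences of such projections, so
\begin{equation}\label{eq:lev}
\sum_j\|u^j\|^2=\|u\|^2,\qquad m^{-1}\|u\|_{H^1}^2\le\sum_j\|u^j\|_{H^1}^2\le4m\tau^2\|u\|_{H^1}^2 .
\end{equation}
We make two changes to the construction.

First, as the basis of $\Sp^j$ in corner coordinates, we take the union of the band bases of $\mathcal D^1,\dots,\mathcal D^j$. These bases are $L^2$-orthonormal and nested, and they have at most $mL$ active indices. By \eqref{eq:lev}, the estimates \eqref{eq:band} and \eqref{eq:D} hold with the constants $1$ and $4$ replaced by $(4m\tau^2)^{-1}$ and $4m$. We treat every interface as glued and express its jumps in the basis of level $m$. Then $\mathcal U_h=\ker\mb B$, and the proof of Proposition~\ref{prop:cost} applies with $mL$ in place of $L$.

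Second, we set $X_tu:=\sum_jX_t^ju^j$, where $X_t^j$ is the cut-off operator of $\Sp^j$. This is a single operator on $\Sp^m$ that maps every $\Sp^j$ into itself. It satisfies \eqref{eq:Xprop} and has the same behaviour under reflection. Both sides of an interface therefore apply the same operators in \eqref{eq:trace}, whichever levels they use. By \eqref{eq:lev} and the Cauchy--Schwarz inequality, Lemma~\ref{lem:cut} holds with the constants $4$ and $8$ replaced by $4m$ and $32m^2\tau^2$.

The proofs of Lemma~\ref{lem:T} and Theorem~\ref{thm:main} now give \eqref{eq:hS} with $s_0^{-1}=32m^2\tau^2(4m)^d$ and $s_1=2^{d+2}m\tau^2$. Theorem~\ref{thm:abs} completes the proof.
\end{proof}

\section{Lower bounds for the Dirichlet preconditioner}\label{sec:lower}

We now show that Theorem~\ref{thm:main} cannot be obtained by a sharper analysis of the original preconditioner.

Let $\Omega=(0,1)^3$ be a single patch with the identity parametrization and $\lambda_1=\mu_1=1$. Let $\partial\Omega_D$ be the face $F=\{x_1=0\}$. In each direction we use splines of degree $p$ and maximal smoothness on $q$ equal spans, and $\mb B$ extracts the coefficients on $F$. The exact blocks of \cite[Section 5.1]{BMST} are
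\[
\mb P_A=\mb A+H^{-2}\mb M,\qquad\mb P_S=\mb B_\Gamma\mb S\mb B_\Gamma^T .
\]
Here $\mb M$ is the mass matrix, $\mb S$ is the Schur complement of $\mb A$ on all boundary coefficients, and $\mb B_\Gamma$ is the restriction of $\mb B$ to them. These blocks satisfy the hypotheses of \cite[Theorem 1]{BMST} with all constants equal to one. Since $\mb B_\Gamma\mb B_\Gamma^T=\mb I$, they also coincide with the scaled exact variant in \cite[Remark 1]{BMST}. Let $\kappa_{p,q}$ be the resulting condition number.

\begin{theorem}\label{thm:lower}
In this example the following statements hold.
\begin{itemize}
\item[(i)] For each $p\ge2$, $\kappa_{p,q}\to\infty$ as $q\to\infty$.
\item[(ii)] For each $q\ge6$ there is $C_q>0$ such that $\kappa_{p,q}\ge C_q\,p^{\,q-5}$ for all sufficiently large even $p$.
\end{itemize}
Consequently, the constant in \eqref{eq:old} is not bounded by any polynomial in $p$.
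\end{theorem}

\begin{proof}
Both blocks are positive definite, so \eqref{eq:quot} and \eqref{eq:sym} apply. By \eqref{eq:quot}, $\|\widetilde A\|_2\le1$. A dimension count shows that $\widetilde B$ has a non-trivial kernel. Applying \eqref{eq:sym} to $(\mb x,\mb 0)$ with $\widetilde B\mb x=\mb 0$, we see that some eigenvalue has modulus at most one. The largest modulus is at least $\|\widetilde B\|_2$. Hence $\kappa_{p,q}\ge\|\widetilde B\|_2$, which by \eqref{eq:quot} gives
\[
\mb g^T\mb P_S\mb g\le\kappa_{p,q}^2\,\mb w^T\mb P_A\mb w\qquad\text{for all }\mb w\in\mathcal V_h,\quad\mb g:=\Pc\mb B\mb w .
\]
We have $\mb g=\mb B(\mb w-\mb r)$ for some rigid body motion $\vect r$. Moreover, $\mb g^T\mb P_S\mb g=a(\vect z,\vect z)$, where $\vect z\in\mathcal V_h$ is the field of least energy with boundary coefficients $\mb B_\Gamma^T\mb g$. This field satisfies
\begin{equation}\label{eq:z}
\vect z=\vect w-\vect r\ \text{ on }F,\qquad\vect z=\vect 0\ \text{ on }\partial\Omega\cap\{x_1\ge1/q\},\qquad\|\vect z\|_{H^1(\Omega)}\le C\kappa_{p,q}\|\vect w\|_{H^1(\Omega)} .
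\end{equation}
The inequality uses Korn's inequality for fields that vanish on $\{x_1=1\}$. Here and below, $C$ is an absolute constant.

(i) Take $\vect w=(x_2^2,0,0)$, and suppose that $\kappa_{p,q}$ is bounded along a sequence $q\to\infty$. By \eqref{eq:z}, a subsequence of the fields $\vect z$ converges weakly in $H^1$, and its traces converge in $L^2(\partial\Omega)$. The first component of the limit trace equals $x_2^2$ minus an affine function on $F$, and it is zero on $\partial\Omega\setminus F$. This polynomial does not vanish identically on the edge $F\cap\{x_3=0\}$. The trace thus jumps across a segment of that edge, and so its $H^{1/2}(\partial\Omega)$ seminorm is infinite. This contradicts the trace theorem.

(ii) Let $p\ge q$ be even. Take $\vect w=(s(x_2),0,0)$ with $s(t)=T_p(1-2t)$, where $T_p$ is the Chebyshev polynomial. Then $|s|\le1$ and $|s'|\le2p^2$. Let $c_1,\dots,c_{p+q}$ be the B-spline coefficients of $s$, and let $\bar c$ be their arithmetic mean.

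Since $\mb G^T\mb g=\mb 0$, the vector $\mb g$ is orthogonal to the coefficient vector of the translation $(1,0,0)$. Hence the coefficients on $F$ of the first component $r_1$ of $\vect r$ also have mean $\bar c$. These coefficients are the values of the affine function $r_1$ at the Greville points. By \eqref{eq:z} and the trace inequality,
\begin{equation}\label{eq:cbar}
|\bar c|\le\|r_1\|_{L^\infty(F)}\le C\|r_1\|_{L^2(F)}\le C\left(1+p^2\kappa_{p,q}\right).
\end{equation}

It remains to estimate $\bar c$. The $i$-th B-spline has integral $\min\{i,q,p+q+1-i\}/(q(p+1))$, and $c_i=c_{p+q+1-i}$ because $p$ is even. Therefore
\begin{equation}\label{eq:sum}
(p+q)\,\bar c=(p+1)\int_0^1s+2\sum_{i=1}^{q-1}\Big(1-\frac iq\Big)c_i .
\end{equation}
The power expansion of the Chebyshev polynomial is
\[
s(t)=\sum_{j=0}^pb_jt^j,\qquad b_j=(-4)^j\frac p{p+j}\binom{p+j}{2j}.
\]
Let $\xi_1\le\xi_2\le\dots$ be the knots, and let $\mathrm e_j$ be the elementary symmetric polynomial of degree $j$. By Marsden's identity \cite{dB}, the $i$-th coefficient of $t^j$ is $\binom pj^{-1}\mathrm e_j(\xi_{i+1},\dots,\xi_{i+p})$. For $i<q$, the non-zero knots in this list are $1/q,\dots,(i-1)/q$. Thus
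\[
c_i=\sum_{j=0}^{i-1}b_j\binom pj^{-1}\mathrm e_j\Big(\frac1q,\dots,\frac{i-1}q\Big),\qquad
b_j\binom pj^{-1}=\left(\frac{(-4)^jj!}{(2j)!}+o(1)\right)p^j\quad(p\to\infty).
\]
It follows that $c_i/p^{i-1}$ has a non-zero limit for each $i<q$. The term $i=q-1$ therefore dominates \eqref{eq:sum}, and $\bar c/p^{q-3}$ has a non-zero limit. Together with \eqref{eq:cbar}, this proves (ii).

For fixed $q$ the logarithmic factor in \eqref{eq:old} is constant. Since $q$ is arbitrary, the last assertion follows.
\end{proof}

The growth in (ii) comes from the Euclidean projector $\Pc$, which averages B-spline coefficients. The block \eqref{eq:PS} is not affected, because $\mb P_S\mb G=\mb 0$ and hence $\Pc\mb P_S\Pc=\mb P_S$. Statement (ii) is asymptotic, and it does not conflict with the moderate iteration counts reported in \cite{BMST} for $p\le5$.

\section{Conclusions}\label{sec:con}

For shape-regular patches and compressible, patch-wise constant materials, a change of the multiplier block turns the bound \eqref{eq:old} into a constant. This constant is independent of the knots, the degrees, the patch layout and the material jumps. The Dirichlet preconditioner admits no such bound. For regular discretizations with bounded valence and at most algebraically graded knots, the local work in an application of the new block is $O(n^d)$ per patch, so the FD solves for the displacements dominate the local cost of the preconditioner.

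The results are theoretical and hold in exact arithmetic; we report no numerical experiments. The almost incompressible limit is not covered. For non-matching interfaces and partially clamped faces, we have not obtained a degree-independent bound with only the rigid body motions in the coarse problem.

\begin{thebibliography}{99}\small

\bibitem{dB} C. de Boor. \emph{A Practical Guide to Splines}. Revised edition, Springer, 2001.

\bibitem{BMST} M. Bosy, M. Montardini, G. Sangalli, M. Tani. A domain decomposition method for Isogeometric multi-patch problems with inexact local solvers. arXiv:2001.09626, 2020.

\bibitem{BF} P. D. Brubeck, P. E. Farrell. A scalable and robust vertex-star relaxation for high-order FEM. arXiv:2107.14758, 2021.

\bibitem{DHK} Z. Dost\'al, D. Hor\'ak, R. Ku\v cera. Total FETI---an easier implementable variant of the FETI method for numerical solution of elliptic PDE. \emph{Comm. Numer. Methods Engrg.} 22, 2006.

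\bibitem{FR} C. Farhat, F.-X. Roux. A method of finite element tearing and interconnecting and its parallel solution algorithm. \emph{Internat. J. Numer. Methods Engrg.} 32, 1991.

\bibitem{HCB} T. J. R. Hughes, J. A. Cottrell, Y. Bazilevs. Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement. \emph{Comput. Methods Appl. Mech. Engrg.} 194, 2005.

\bibitem{HSF} I. Huismann, J. Stiller, J. Fr\"ohlich. Scaling to the stars -- a linearly scaling elliptic solver for $p$-multigrid. arXiv:1808.03595, 2018.

\bibitem{IDK} D. Ingerman, V. Druskin, L. Knizhnerman. Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems. \emph{Comm. Pure Appl. Math.} 53, 2000.

\bibitem{KW00} A. Klawonn, O. B. Widlund. A domain decomposition method with Lagrange multipliers and inexact solvers for linear elasticity. \emph{SIAM J. Sci. Comput.} 22, 2000.

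\bibitem{KW01} A. Klawonn, O. B. Widlund. FETI and Neumann--Neumann iterative substructuring methods: connections and new results. \emph{Comm. Pure Appl. Math.} 54, 2001.

\bibitem{KPJT} S. K. Kleiss, C. Pechstein, B. J\"uttler, S. Tomar. IETI -- Isogeometric Tearing and Interconnecting. \emph{Comput. Methods Appl. Mech. Engrg.} 247--248, 2012.

\bibitem{LZ} S. Li, W. Zheng. Owner-selected bubble transforms and coefficient-robust Schwarz preconditioners for variable-degree $hp$ finite elements. arXiv:2606.03141, 2026.

\bibitem{LRT} R. E. Lynch, J. R. Rice, D. H. Thomas. Direct solution of partial difference equations by tensor product methods. \emph{Numer. Math.} 6, 1964.

\bibitem{MSSTT} M. Montardini, G. Sangalli, R. Schneckenleitner, S. Takacs, M. Tani. A IETI-DP method for discontinuous Galerkin discretizations in Isogeometric Analysis with inexact local solvers. arXiv:2206.08416, 2022.

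\bibitem{Nep} S. V. Nepomnyaschikh. Mesh theorems on traces, normalizations of function traces and their inversion. \emph{Soviet J. Numer. Anal. Math. Modelling} 6, 1991.

\bibitem{OS} G. Of, O. Steinbach. The all-floating boundary element tearing and interconnecting method. \emph{J. Numer. Math.} 17, 2009.

\bibitem{Pav} L. F. Pavarino. Additive Schwarz methods for the $p$-version finite element method. \emph{Numer. Math.} 66, 1994.

\bibitem{RW} T. Rusten, R. Winther. A preconditioned iterative method for saddlepoint problems. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.

\bibitem{SMS} E. Sande, C. Manni, H. Speleers. Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence. \emph{Math. Models Methods Appl. Sci.} 29, 2019.

\bibitem{SaTa} G. Sangalli, M. Tani. Isogeometric preconditioners based on fast solvers for the Sylvester equation. \emph{SIAM J. Sci. Comput.} 38, 2016.

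\bibitem{ST20} R. Schneckenleitner, S. Takacs. Condition number bounds for IETI-DP methods that are explicit in $h$ and $p$. \emph{Math. Models Methods Appl. Sci.} 30, 2020. arXiv:1912.07909.

\bibitem{ST21} R. Schneckenleitner, S. Takacs. Inexact IETI-DP for conforming isogeometric multi-patch discretizations. arXiv:2110.06087, 2021.

\bibitem{Schwab} C. Schwab. \emph{$p$- and $hp$-Finite Element Methods}. Oxford University Press, 1998.

\bibitem{Smith} B. F. Smith. An optimal domain decomposition preconditioner for the finite element solution of linear elasticity problems. \emph{SIAM J. Sci. Statist. Comput.} 13, 1992.

\bibitem{SoTa} J. Sogn, S. Takacs. Isogeometric Tearing and Interconnecting solvers for linearized elasticity in multi-patch Isogeometric Analysis. arXiv:2305.04975, 2023.

\bibitem{Tak} S. Takacs. Robust approximation error estimates and multigrid solvers for isogeometric multi-patch discretizations. \emph{Math. Models Methods Appl. Sci.} 28, 2018. arXiv:1709.05375.

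\bibitem{TT} S. Takacs, S. Tyoler. Dual-primal Isogeometric Tearing and Interconnecting solvers for adaptively refined multi-patch configurations. arXiv:2510.08148, 2025.

\end{thebibliography}

\end{document}
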